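# A Square-Root Barrier for Compact Relaxations of Nonseparable 0−1 Mixed-Integer Bilinear Covering Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the set defined by one inequality $x^\intercal Ay\ge d$, where $A$ is an $n\times n$ matrix of zeros and ones, $d$ is a positive integer, $x$ is binary and $y\in[0,1]^n$. We consider relaxations that may depend arbitrarily on $A$ and $d$ but not on the objective. We give a linear relaxation of polynomial size whose gap is at most $9\sqrt d$ for all nonnegative costs. We then prove that the exponent $1/2$ is optimal. For every $\varepsilon\in(0,1/4]$ there are $\mu>0$ and explicit instances, with $n$ polynomial in $d$, on which every linear, second-order cone or semidefinite relaxation of size at most $n^{\mu\ln n}$ has gap at least $d^{1/2-\varepsilon}$. In particular, the gap on these instances is a fixed power of $n$. The lower bound is unconditional, and it also holds when all variables are continuous.

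## 1 Introduction and motivation

Global optimization solvers usually relax a constraint $g(w)\ge d$ by replacing $g$ with a concave overestimator, a step that ignores $d$. Chung, Richard and Tawarmalani [9] asked what happens when the right-hand side and the variable bounds are used together. They derived large families of facets for the separable constraint $\sum_i a_ix_iy_i\ge d$. One of their aims was to relax constraints $\sum_i f_i(y)x_i\ge d$, in which the functions $f_i$ may share variables.

We determine how well such constraints can be convexified when each $f_i$ is a sum of variables. Let

$$B(A,d)=\big\{(x,y)\in\{0,1\}^n\times[0,1]^n \;\big|\; x^\intercal Ay\ge d\big\}.$$

**Assumption 1.** *$A\in\{0,1\}^{n\times n}$, and $d$ is a positive integer no larger than the number of ones in $A$.*

Each of the two ingredients is easy to handle alone; see Proposition 2.1. The concave envelope of $x^\intercal Ay$ over the box is given by McCormick's inequalities. Without upper bounds and integrality, the closed convex hull of the constraint has a small second-order cone description. We show that no small description comes close once both ingredients are present.

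A convex set has *size* at most $R$ if it is a projection of a set defined by linear equations and one linear matrix inequality of order $R$. This includes linear programs with $R$ inequalities and second-order cone programs with cones of total dimension $R$. A *relaxation* is a convex set $K\supseteq B(A,d)$. Its *gap* is the least $\alpha\in[1,\infty]$ such that

$$\min_{w\in B(A,d)}c^\intercal w\;\le\;\alpha\,\inf_{w\in K}c^\intercal w\qquad\text{for all }c\in\mathbb R^{2n}_+,$$

where $w=(x,y)$. The effort spent on constructing $K$ from $A$ and $d$ is not restricted.

**Theorem 1.1.** *Under Assumption 1, $B(A,d)$ has a linear relaxation of size polynomial in $n$ with gap at most $9\sqrt d$.*

Our main result is a matching lower bound. It concerns the explicit inequality

$$\sum_{\xi,\zeta\in\{-1,1\}^D:\ \langle\xi,\zeta\rangle\ge\gamma D}x_\xi\,y_\zeta\;\ge\;d, \tag{1}$$

for which $n=2^D$.

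**Theorem 1.2.** *For every $\varepsilon\in(0,1/4]$ there are $\gamma,\mu,C>0$ with the following property. For all large $D$ there is an integer $d$ with $n\le d^{C}$ such that (1) has a $0-1$ solution and the following holds. If a convex set $K$ of size at most $n^{\mu\ln n}$ contains all $0-1$ solutions of (1), then there are $c\in\{1,d^2\}^{2n}$ and $w^*\in K$ with*

$$\min\big\{c^\intercal w \;\big|\; w\in[0,1]^{2n}\text{ satisfies (1)}\big\}\;\ge\;d^{1/2-\varepsilon}\,c^\intercal w^*.$$

Thus every relaxation of this size has gap at least $d^{1/2-\varepsilon}\ge n^{1/(4C)}$, whether the variables are binary, continuous or mixed.

Earlier guarantees concern mostly separable constraints. Gu, Dey and Richard [13] obtain a factor 4 for continuous separable sets whose coefficients form a minimal cover. Bazzi et al. [3] obtain gap $2+\varepsilon$ in quasi-polynomial size for the minimum knapsack problem and treat flow cover inequalities in the same way. Santana and Dey [22] show that the convex hull of one quadratic constraint over a polytope is second-order cone representable, by a construction that can be exponentially large. Theorem 1.2 shows that, for one quadratic inequality over a box, superpolynomial size is unavoidable even for very coarse approximations.

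With binary variables and unit costs, optimizing over (1) is an instance of the smallest $m$-edge subgraph problem [8], the minimization form of densest $k$-subgraph. For the latter, almost-polynomial hardness is known under the exponential time hypothesis [20], and polynomial gaps are known for the sum-of-squares hierarchy on random graphs [16]. These results do not bound our gap, because a relaxation tailored to a graph can simply contain the optimal value of that instance as a cut. Our model is the non-uniform model of Braun, Fiorini and Pokutta [5]. In it, Pelleriti and Pokutta [21] recently proved exponential size bounds for every constant factor, for stable sets among other problems. We know of no earlier polynomial gap in this model for a bilinear covering inequality.

The obstacle is that the matrix is fixed, so that the costs can do little more than select a submatrix. One matrix must therefore contain superpolynomially many dense submatrices that are well spread, while its random submatrices contain no comparable one. We obtain the dense submatrices by randomly rotating one configuration of unit vectors and rounding it to the cube. Graphs defined by inner products are a classical source of gap examples [10], and points hidden in a low-dimensional subspace appear in [14]. The construction in Section 5 is the main contribution of this paper.

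To turn spreadness into a size bound we follow the approach of Lee, Raghavendra and Steurer [18], who approximate semidefinite factors by low-degree squares. Kothari and Lin [17] use noise for this purpose. Pelleriti and Pokutta [21] replace the degree lower bound by bounded independence and evaluate each slack at the solution's own string; see [7] for a related use of planted distributions. We need a variant for sparse sets that are only approximately independent, with noise that never removes an element of the solution. We prove this variant in full.

The rest of the paper has five sections. Section 2 collects basic facts, and Section 3 proves Theorem 1.1. Section 4 develops the lower-bound tool, and Section 5 proves Theorem 1.2. Section 6 discusses the scope of the results.

## 2 Basic polyhedral results

We view $A$ as a bipartite graph whose vertices are its rows and columns. The set $E$ of these $2n$ vertices indexes $w=(x,y)$, and $w(U)=\sum_{v\in U}w_v$.

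Part (i) of the next proposition is known; see [19]. Part (ii) is a simple variant of the orthogonal disjunction result of [23].

**Proposition 2.1.**

*(i) The concave envelope of $x^\intercal Ay$ over $[0,1]^{2n}$ is $\sum_{ij}a_{ij}\min\{x_i,y_j\}$.*

*(ii) The closed convex hull of $\{(x,y)\ge0\mid x^\intercal Ay\ge d\}$ consists of the points $(x,y)$ for which there are $u,v\ge0$ with*

$$\sum_{ij}a_{ij}\sqrt{u_{ij}v_{ij}}\ge\sqrt d,\qquad \sum_ju_{ij}\le x_i,\qquad \sum_iv_{ij}\le y_j .$$

*Proof.* The function in (i) is a concave overestimator. It equals the expectation of $x^\intercal Ay$ when all variables are rounded with one common uniform threshold, so it is the envelope.

Both sets in (ii) are closed, convex and closed under increasing coordinates. It therefore suffices to compare the minima of positive objectives $c^\intercal x+e^\intercal y$. Let $m=\min\{c_ie_j\mid a_{ij}=1\}$. Over the first set, $d\le x^\intercal Ay\le(c^\intercal x)(e^\intercal y)/m$. Over the second, $c^\intercal x+e^\intercal y\ge2\sum_{ij}\sqrt{c_ie_ju_{ij}v_{ij}}$. In both cases the objective is at least $2\sqrt{md}$, and a single term attains this value. □

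We use two known results.

**Lemma 2.2** (Factorization theorem [12, 6]; see also [21, Theorem 2.4]). *Let $K$ have size at most $R$. For any points $w^S\in K$ and any affine functions $\ell_T$ that are nonnegative on $K$, there are positive semidefinite matrices $P_T,C_S$ of order $R+1$ with $\ell_T(w^S)=\operatorname{tr}(P_TC_S)$.*

**Lemma 2.3.** *There is a polytope $\Pi(A,d)\subseteq[0,1]^{2n}$ with a linear extended formulation of polynomial size that contains all $0-1$ points of $B(A,d)$. It satisfies every inequality $w(U)\ge1$, $U\subseteq E$, that is valid for these points.*

*Proof.* Threshold functions have monotone formulas of polynomial size [1]. Substituting $x_i\wedge y_j$ for the inputs gives such a formula $\phi$ for $x^\intercal Ay\ge d$. Apply Theorem 4 of Fiorini, Huynh and Weltge [11] to the cube. It yields a formulation of size $O(n|\phi|)$ that contains $\phi^{-1}(1)$ and satisfies all valid monotone inequalities of pitch one. □

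**Example 2.4.** Theorem 1.2 covers the scheme proposed in [9], even if all facets of the separable hull are used. Let $a_i>0$ be the $i$th row sum of $A$ and let $y_i'=(Ay)_i/a_i$. The scheme requires $(x,y')$ to lie in the convex hull of the separable set $\sum_ia_ix_iy'_i\ge d$. At an extreme point of this hull, every $a_iy_i'$ is an integer. The hull is therefore a projection of the path polytope of a dynamic program over partial sums, which has polynomial size.

## 3 A relaxation with gap $O(\sqrt d)$

We first treat binary $y$. Let $Q(A,d)$ be the set of $(x,y)\in\Pi(A,d)$ for which there are vectors $z',z''\ge0$, indexed by the edges, such that $z=z'+z''$ satisfies

$$z_{ij}\le x_i,\qquad z_{ij}\le y_j,\qquad \sum_{ij}z_{ij}=d, \tag{2}$$

$$\sum_jz_{ij}\le d\,x_i,\qquad \sum_iz_{ij}\le d\,y_j, \tag{3}$$

$$\sum_jz'_{ij}\le\sqrt d\,x_i,\qquad \sum_iz''_{ij}\le\sqrt d\,y_j. \tag{4}$$

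**Proposition 3.1.** *$Q(A,d)$ contains all $0-1$ points of $B(A,d)$. For every $c\ge0$ and $w\in Q(A,d)$, some $0-1$ point of $B(A,d)$ has cost at most $8\sqrt d\,c^\intercal w$.*

*Proof.* Given a $0-1$ point, choose exactly $d$ of the edges it spans. Fewer than $\sqrt d$ rows contain more than $\sqrt d$ chosen edges. Let $z''$ indicate the chosen edges in these rows, and let $z'$ indicate the other chosen edges. Then (2)–(4) hold.

Now let $w\in Q(A,d)$ and $L=c^\intercal w$. Let $t$ be the least number such that the vertices of cost at most $t$ span at least $d$ edges. Every $0-1$ solution uses a vertex of cost at least $t$, so Lemma 2.3 gives $t\le L$.

Delete the vertices of cost greater than $\sqrt dL$. Their total $w$-value is at most $1/\sqrt d$. By (3), the remaining edges have total $z$-value at least $m:=\lfloor d-\sqrt d\rfloor$.

For each remaining edge $e$, call its row the *leaf* and its column the *center* if $z'_e\ge z''_e$. Otherwise reverse the names. By (4), the edges with leaf $v$ have total $z$-value at most $2\sqrt d\,w_v$. Consider the linear program

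$$\min\Big\{\sum_vc_v\bar w_v+\sum_ec_{\mathrm{leaf}(e)}\bar z_e\;\Big|\;\bar w,\bar z\ge 0,\ \ \bar w\le\mathbf 1,\ \ \bar z_e\le\bar w_{\mathrm{center}(e)},\ \ \sum_e\bar z_e=m\Big\}$$

over the remaining vertices and edges. Taking $\bar w=w$ and decreasing $z$ shows that its value is at most $(1+2\sqrt d)L$.

Without the equation, the feasible region is a product of integral polytopes, one for each center. An optimal vertex of the program lies on an edge of this product, so at most one factor is fractional. Raise the variable of that center to one, at a cost of at most $\sqrt dL$. The $\bar z$-values of its edges have an integer sum, so we may replace them by that many cheapest edges at no extra cost. We obtain $m$ distinct edges whose endpoints cost at most $(1+3\sqrt d)L$ in total.

Finally, add $d-m\le\sqrt d+1$ further edges whose endpoints each cost at most $t$. The total cost is at most $(5\sqrt d+3)L\le8\sqrt dL$. □

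*Proof of Theorem 1.1.* Let $A^j$ be $A$ with column $j$ set to zero, and let $Q(\cdot,0)$ be the unit cube. For integers $1\le t\le d$ and $t<g\le n$, define

$$Q_{j,g,t}=\Big\{(x,y)\in Q(A^j,d-t)\;\Big|\;y_j\ge t/g,\ \ \sum_ia_{ij}x_i\ge g\Big\}.$$

We omit this set if it is empty or if $A^j$ has fewer than $d-t$ ones. Let $K$ be the convex hull of $Q(A,d)$ and the sets $Q_{j,g,t}$. It has polynomial size by disjunctive programming [2].

Fix a binary $x$. A vertex of $\{y\in[0,1]^n\mid x^\intercal Ay\ge d\}$ is either binary or has exactly one fractional coordinate $y_j$. In the second case, $y_j=t/g$, where $g=\sum_ia_{ij}x_i$ and $d-t$ is the contribution of the other columns. Since $Q(A^j,d-t)$ contains $(x,y)$ with $y_j$ replaced by either $0$ or $1$, we get $(x,y)\in Q_{j,g,t}$. Hence $K\supseteq B(A,d)$.

A point of $Q(A,d)$ is rounded by Proposition 3.1. Given $w\in Q_{j,g,t}$, apply Proposition 3.1 to $(A^j,d-t)$, or start from the origin if $t=d$. Then add the $g$ cheapest neighbors of column $j$ and set $y_j=t/g$. The result lies in $B(A,d)$, and the second step costs at most $c^\intercal w$. The gap is therefore at most $8\sqrt d+1\le 9\sqrt d$. □

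## 4 Small relaxations and random supports

In this section $E$ is any set of $N$ elements. We identify subsets of $E$ with $0-1$ vectors. A subset is *$\rho$-random* if it contains each element independently with probability $\rho$.

Let $T$ be $\rho$-random, and let $X$ keep each element of $T$ independently with probability $\eta\in(0,1)$. Then $X$ is $\sigma$-random with $\sigma=\eta\rho$. Put $\chi(x)=(x-\sigma)/\sqrt{\sigma(1-\sigma)}$. The functions $\chi_J(X)=\prod_{e\in J}\chi(X_e)$ are orthonormal. For a matrix-valued function $F$ we write $F=\sum_J\hat F(J)\chi_J$, and $F_j$ denotes its part of degree exactly $j$. The symbol $\|\cdot\|$ denotes the Frobenius norm.

### 4.1 Square roots of nearly low degree

We use the convexity of $P\mapsto\operatorname{tr}P^p$, the operator monotonicity of $t^{p-1}$ for $1<p\le2$, and Hölder's inequality for Schatten norms; see [4]. Let $v(x)=(1,\lambda^{-1/2}\chi(x))^\intercal$.

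**Lemma 4.1.** *Let $N=1$, $1<p\le2$, $\lambda\ge1$ and $p\lambda^p\eta\le p-1$. For positive semidefinite $P_0,P_1$ of order $R$, there is a positive semidefinite $Q$ of order $2R$ such that*

$$(v(x)\otimes I)^\intercal Q\,(v(x)\otimes I)=\mathbb E[P_T\mid X=x]\quad(x=0,1),\qquad \operatorname{tr}Q^p\le\mathbb E\operatorname{tr}P_T^p .$$

*Proof.* Put $M_x=\mathbb E[P_T\mid X=x]$ and $M=\mathbb EP_T$. Write $M_x^{1/2}=H+\chi(x)V$ with $H,V$ symmetric, so that $H^2+V^2=M$. Define $Q=[H,\sqrt\lambda V]^\intercal[H,\sqrt\lambda V]$. The required identity holds.

The nonzero eigenvalues of $Q$ are those of $M+(\lambda-1)V^2$, and this matrix is at most $\lambda M$. Convexity and operator monotonicity give

$$\operatorname{tr}Q^p-\operatorname{tr}M^p\le p(\lambda-1)\operatorname{tr}\big((M+(\lambda-1)V^2)^{p-1}V^2\big)\le p\lambda^p\operatorname{tr}(M^{p-1}V^2). \tag{5}$$

For $a,b\ge0$,

$$a^p-b^p-pb^{p-1}(a-b)\ge(p-1)\,b^{p-1}(\sqrt a-\sqrt b)^2 .$$

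Indeed, by homogeneity we may take $b=1$ and $a=u^2$, and then use

$$u^{2p}\ge u^2\big(1+2(p-1)\ln u\big)\ge u^2+2(p-1)(u^2-u).$$

Apply this inequality to each pair of eigenvalues of $M_x$ and $M$, weighted by the squared inner product of their eigenvectors. Then average over $X$. The linear term vanishes, and $\mathbb E(M_X^{1/2}-M^{1/2})^2=(H-M^{1/2})^2+V^2$. Hence

$$(p-1)\operatorname{tr}(M^{p-1}V^2)\le\mathbb E\operatorname{tr}M_X^p-\operatorname{tr}M^p. \tag{6}$$

Write $X=\beta_0T$, where $\beta_0$ is an independent bit of mean $\eta$. Given $X$ and $\beta_0$, the conditional mean of $P_T$ is $P_T$ if $\beta_0=1$ and $M$ otherwise. By Jensen's inequality, the right side of (6) is at most $\eta(\mathbb E\operatorname{tr}P_T^p-\operatorname{tr}M^p)$. Together with (5) and $p\lambda^p\eta\le p-1$, this proves the lemma. □

**Lemma 4.2.** *Let $N\ge3$, $p=1+1/\ln N$, $\omega\ge1$ and $p(e\omega)^p\eta\le p-1$. Let $P_T$, $T\subseteq E$, be positive semidefinite matrices of order $R$ with $\operatorname{tr}P_T\le N$. Then there is a matrix-valued function $F$ with*

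$$F(x)^\intercal F(x)=\mathbb E[P_T\mid X=x],\qquad \sum_J\omega^{|J|}\|\hat F(J)\|^2\le eRN .$$

*Proof.* Take $\lambda=e\omega$ and let $V_i(x)=v(x_i)\otimes\dots\otimes v(x_1)\otimes I$. We construct positive semidefinite matrices $Q_i$ of order $2^iR$, depending on $T_{i+1},\dots,T_N$, such that

$$V_i(x)^\intercal Q_iV_i(x)=\mathbb E[P_T\mid X_1=x_1,\dots,X_i=x_i,\,T_{i+1},\dots,T_N]$$

and $\mathbb E\operatorname{tr}Q_i^p\le\mathbb E\operatorname{tr}P_T^p$. Start with $Q_0=P_T$. To obtain $Q_{i+1}$, fix $T_{i+2},\dots,T_N$ and apply Lemma 4.1 to $Q_i$ as a function of $T_{i+1}$.

The matrix $Q=Q_N$ is constant, and its Schatten $p$-norm is at most $N$. Set $F=Q^{1/2}V_N$. The diagonal blocks $Q_{JJ}$ of $Q$ are indexed by subsets $J$, and $\|\hat F(J)\|^2=\lambda^{-|J|}\operatorname{tr}Q_{JJ}$. Hölder's inequality with the conjugate exponent $p'=1+\ln N$ gives

$$\sum_Je^{-|J|}\operatorname{tr}Q_{JJ}\le N\big(R(1+e^{-p'})^N\big)^{1/p'}\le eRN.\qquad\square$$

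### 4.2 Points that are nearly supported on a random set

For a random set $S\subseteq E$, let $\pi_I=\Pr[I\subseteq S]$ and

$$\mathcal L(S;\sigma,r)=\sum_{|I|\le r}\sigma^{-|I|}\pi_I^2 .$$

This quantity depends only on the distribution of $S$. It is a version of the squared low-degree likelihood ratio [15] for planting $S$ in a $\sigma$-random set.

**Proposition 4.3.** *Fix $\kappa\in(0,1]$, put $\beta=\kappa^2/2000$, and let $N$ be large in terms of $\kappa$. Suppose that $1/N\le\sigma\le N^{-\kappa}$, that $r\ge1/\beta$ is an integer, and that $\mathcal L:=\mathcal L(S;\sigma,r)\le N^{\beta r}$. Let $K\subseteq\mathbb R^E$ have size at most $N^{\beta r}$ and contain the indicator vector of every value of $S$. If $T$ is $(N^\kappa\sigma)$-random, then with probability at least $N^{-r}$ some $w\in K$ satisfies $w(E\setminus T)<N^{-\beta r}$.*

*Proof.* Put $\delta=N^{-\beta r}$. Let $\mathcal G$ be the family of sets $T$ for which $w(E\setminus T)\ge\delta$ is valid for $K$. Suppose that $\Pr[T\notin\mathcal G]<N^{-r}$.

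*Step 1: a square root.* By Lemma 2.2,

$$|S\setminus T|-\delta=\operatorname{tr}(P_TC_S)\qquad(T\in\mathcal G)$$

with matrices of order $R\le2N^{\beta r}$. After restricting to the range of $\mathbb EC_S$ and changing basis, we may assume $\mathbb EC_S=I$. Then $\operatorname{tr}P_T\le N$. Set $P_T=0$ for $T\notin\mathcal G$.

Let $\eta=N^{-\kappa}$, $q=N^{\kappa/4}$ and $\omega=242q^2$. For large $N$, Lemma 4.2 applies. Let $F$ be the resulting function, and put $Z=eRN$.

*Step 2: choosing $S$.* Define

$$L(S)=\sum_{I\subseteq S,\,|I|\le r}\sigma^{-|I|}\pi_I,\qquad Y(S)=\sum_J(\omega/2)^{|J|}\,\frac{\|\hat F(J)\|^2}{\pi_{J\cap S}} .$$

We have $\mathbb EL(S)=\mathcal L$. Since $\Pr[J\cap S=I]\le\pi_I$, we also have $\mathbb E[1/\pi_{J\cap S}]\le2^{|J|}$, so $\mathbb EY(S)\le Z$. By Markov's inequality we can fix a value of $S$ with

$$\operatorname{tr}C_S\le4R,\qquad L(S)\le4\mathcal L,\qquad Y(S)\le4Z .$$

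Put $G=FC_S^{1/2}$. Then

$$\|G(x)\|^2=\mathbb E\big[(|S\setminus T|-\delta)\,\mathbf 1_{T\in\mathcal G}\mid X=x\big]. \tag{8}$$

Let $U\subseteq S$ and $j\le r$. Orthonormality gives

$$\mathbb E\|F_j(X\cup U)\|^2=\sum_{J\cap U=\emptyset}\Big\|\sum_{I\subseteq U,\ |I|+|J|=j}\chi(1)^{|I|}\hat F(I\cup J)\Big\|^2 .$$

Apply Cauchy–Schwarz to the inner sum with weights $\pi_I$. Since $\chi(1)^2\le1/\sigma$ and $\pi_{J\cap U}\ge\pi_{J\cap S}$, the right side is at most

$$L(S)\sum_{|J|=j}\frac{\|\hat F(J)\|^2}{\pi_{J\cap S}}\le L(S)\,Y(S)\,(2/\omega)^j .$$

Hence

$$\mathbb E\|G_j(X\cup U)\|^2\le64R\mathcal LZ\,(11q)^{-2j}. \tag{9}$$

*Step 3: a test functional.* For a real function $f$, define the polynomial

$$\varphi_f(t)=\mathbb E\Big[f(X)\prod_{e\in S}\big(1+t(X_e/\sigma-1)\big)\Big].$$

Its degree is at most that of $f$. For $t\in[0,1]$ it equals $\mathbb Ef(X\cup U)$, where $U$ is an independent $t$-random subset of $S$.

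Let $b=\lfloor\kappa r/32\rfloor$, and note that $b\ge\kappa r/64\ge1$. Let $\Lambda f$ be the sum of the coefficients of $t^0,\dots,t^{2b}$ in $\varphi_f$. This linear functional has three properties.

(a) If $\deg f\le2b$, then $\Lambda f=\mathbb Ef(X\cup S)$.

(b) $|\Lambda f|\le2N^{4b}\,\mathbb E|f(X)|$, because $|X_e/\sigma-1|\le N$.

(c) If $\deg f\le m$ with $m\ge1$, then $|\Lambda f|\le11^m\max_{t\in[0,1]}|\varphi_f(t)|$.

For (c), interpolate $\varphi_f$ at $0,1/m,\dots,1$. The absolute values of the coefficients of all Lagrange polynomials sum to at most

$$\sum_{a=0}^m\frac{(2m)^m}{a!\,(m-a)!}\le(4e)^m\le 11^m .$$

*Step 4: two estimates of $\Lambda\|G\|^2$.* The function $f_0(x)=\mathbb E[\,|S\setminus T|-\delta\mid X=x]$ is affine. Since $X\subseteq T$, it equals $-\delta$ whenever $x\supseteq S$. Thus $\Lambda f_0=-\delta$ by (a). By (8) and (b),

$$\Lambda\|G\|^2\le-\delta+2N^{4b+1-r}. \tag{10}$$

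For a lower bound, write $G_{\le j}=G_0+\dots+G_j$. Property (a) gives $\Lambda\|G_{\le b}\|^2\ge0$. For $i,j\le r$ with $\max\{i,j\}>b$, property (c) and (9) give

$$|\Lambda\langle G_i,G_j\rangle|\le64R\mathcal LZ\,q^{-i-j}.$$

For $q\ge 8$, these terms sum to at most $64R\mathcal LZq^{-b}$. Finally, $\mathbb E\|G\|^2\le4RZ$ and $\mathbb E\|G-G_{\le r}\|^2\le4RZq^{-2r}$, so

$$\mathbb E\big|\|G\|^2-\|G_{\le r}\|^2\big|\le8RZq^{-r}.$$

Using (b) and comparing with (10), we obtain

$$\delta\le2N^{4b+1-r}+16RZ\,N^{4b}q^{-r}+64R\mathcal LZ\,q^{-b}.$$

Each of $N^{4b+1-r}$, $N^{4b}q^{-r}$ and $q^{-b}$ is at most $N^{-7\beta r}$. Moreover $\mathcal L\ge1$ and $R\mathcal LZ\le4eN^{4\beta r}$. Hence $N^{-\beta r}\le900N^{-3\beta r}$, which is false for large $N$. □

## 5 Hard bilinear covering inequalities

Fix $\varepsilon\in(0,1/4]$ and define the constants

$$\theta=\frac{\varepsilon}{3000},\qquad\gamma=\frac{\theta^3}4,\qquad\kappa=\frac{26\,\theta^4}{\varepsilon},\qquad s=\lceil1/\kappa\rceil .$$

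For large $D$, let $n=2^D$, $N=2n$ and

$$k=\lfloor e^{\kappa^2D}\rfloor,\qquad r=\lfloor\ln k\rfloor,\qquad d=\lfloor k^{2-2\varepsilon}\rfloor,\qquad\sigma=\frac{8k^2e^{\kappa D}}n,\qquad\rho=N^\kappa\sigma .$$

Let $A$ be the matrix of (1). Its vertex set $E$ consists of two copies of $\{-1,1\}^D$. All statements in this section assume that $D$ is large in terms of $\varepsilon$.

The choice of constants reflects one comparison. Our solutions will have correlation of order $\theta^3$ on many pairs of vertices. Each vertex will lose only $O(\theta^4D/\varepsilon)$ in entropy.

### 5.1 Feasible solutions from a random rotation

We first construct a configuration of vectors with many correlated pairs, in which every small subset is well conditioned. Let $h=4\lceil\varepsilon\ln k/(4\theta^2)\rceil$. Then $4r\le h\le D/2$.

**Lemma 5.1.** *There are unit vectors $u_1,\dots,u_{2k}\in\mathbb R^h$ with the following properties.*

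*(i) At least $k^{2-\varepsilon}$ pairs $i\le k<l$ satisfy $\langle u_i,u_l\rangle\ge\theta$.*

*(ii) For every set $W$ of $j\le r$ indices, the eigenvalues $\lambda_1,\dots,\lambda_j$ of the Gram matrix of $(u_i)_{i\in W}$ satisfy $\sum_a(\lambda_a-2)^+\le24\,\theta^2j/\varepsilon$.*

*Proof.* Choose the vectors independently and uniformly. The inner product of two of them has density at least $\frac12(1-t^2)^{(h-3)/2}$ on $[-1,1]$. Integrating over $[\theta,1.1\theta]$ gives

$$\Pr[\langle u_i,u_l\rangle\ge\theta]\ge0.05\,\theta\,e^{-0.7\theta^2h}\ge2k^{-\varepsilon}.$$

There are $k^2$ pairs, so (i) holds with probability at least $k^{-\varepsilon}$.

The Gram determinant $\Delta_W$ is a product $\nu_0\cdots\nu_{j-1}$ of independent variables. Here $\nu_a$ is the squared distance from a uniform unit vector to a subspace of dimension $a$. Thus $\nu_0=1$, and $\nu_a$ has distribution $\mathrm{Beta}(\frac{h-a}2,\frac a2)$ for $a\ge1$. As $a\le h/4$,

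$$\mathbb E\,\nu_a^{-h/4}=\prod_{m=1}^{h/4}\frac{h-2m}{h-a-2m}\le\Big(1+\frac{4a}h\Big)^{h/4}\le e^a .$$

Therefore $\mathbb E\Delta_W^{-h/4}\le e^{j^2/2}\le k^{j/2}$. By Markov's inequality and a union bound, all $W$ satisfy $\Delta_W^{-h/4}\le k^{3j}$, except with probability

$$\sum_{j\ge1}(2k)^jk^{-5j/2}\le1/k<k^{-\varepsilon}.$$

So some choice satisfies this bound together with (i). For that choice, $-\ln\Delta_W\le12\theta^2j/\varepsilon$. Finally, $(\lambda-2)^+\le2(\lambda-1-\ln\lambda)$ for all $\lambda>0$, and $\sum_a\lambda_a=j$. Hence $\sum_a(\lambda_a-2)^+\le-2\ln\Delta_W$, which proves (ii). □

Fix these vectors and regard them as elements of $\mathbb R^D$. Let $O$ be a Haar-distributed orthogonal matrix of order $D$. Let $g_1,\dots,g_{2k}$ be independent standard Gaussian vectors, independent of $O$. Taking signs coordinatewise, define

$$\xi_i=\operatorname{sign}\big(\theta\sqrt D\,Ou_i+g_i\big)\in\{-1,1\}^D . \tag{11}$$

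**Lemma 5.2.** *For every tuple $W$ of $j\le r$ distinct indices,*

$$\sum_{\zeta\in(\{-1,1\}^D)^j}\Pr[\xi_W=\zeta]^2\le\big(e^{\kappa D}/n\big)^j .$$

*Proof.* Let $m=(\theta\sqrt D\,Ou_i)_{i\in W}$. Before signs are taken, the vectors in (11) have joint density $\ell(z)=\mathbb E_O\exp(\langle m,z\rangle-\|m\|^2/2)$ with respect to the standard Gaussian measure. Under that measure the signs are uniform. The density of $\xi_W$ with respect to the uniform distribution is therefore a conditional expectation of $\ell$. It follows that

$$n^j\sum_\zeta\Pr[\xi_W=\zeta]^2\le\mathbb E\,\ell^2=\mathbb E\,e^{\langle m,m'\rangle}=\mathbb E\exp\Big(\theta^2D\sum_{a=1}^j\lambda_aO_{aa}\Big), \tag{12}$$

where $m'$ is an independent copy of $m$. The last equality uses the invariance of Haar measure, after diagonalizing $\sum_{i\in W}u_iu_i^\intercal$.

Put $\bar\lambda_a=\min\{\lambda_a,2\}$. Since $O_{aa}\le1$,

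$$\lambda_aO_{aa}\le(\lambda_a-2)^++\bar\lambda_aO_{aa}.$$

Given the earlier columns, column $a$ of $O$ is uniform on the unit sphere of a subspace of dimension at least $D/2$. Hence the conditional expectation of $e^{tO_{aa}}$ is at most $e^{t^2/D}$. Also $\sum_a\bar\lambda_a^2\le2j$. By Lemma 5.1(ii), the right side of (12) is at most

$$\exp\big(24\theta^4Dj/\varepsilon+2\theta^4Dj\big)\le e^{\kappa Dj}.\qquad\square$$

**Proposition 5.3.** *There is a random set $S\subseteq E$ of $k$ rows and $k$ columns that always spans at least $d$ edges and satisfies $\mathcal L(S;\sigma,r)\le32/\gamma^2$.*

*Proof.* Take $\xi_1,\dots,\xi_k$ as rows and $\xi_{k+1},\dots,\xi_{2k}$ as columns.

Consider a pair $(i,l)$ counted in Lemma 5.1(i). Let $a=\sqrt D(Ou_i)_1$ and $a'=\sqrt D(Ou_l)_1$. Then $\mathbb E[aa']\ge\theta$, and both variables have fourth moment at most 3. For a standard normal $g$, the function $\psi(t)=\mathbb E\operatorname{sign}(t+g)$ satisfies

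$$|\psi(t)|\le\sqrt{2/\pi}\,|t|,\qquad\big|\psi(t)-\sqrt{2/\pi}\,t\big|\le\sqrt{2/\pi}\,|t|^3/6 .$$

Therefore

$$\frac{\mathbb E\langle\xi_i,\xi_l\rangle}D=\mathbb E[\psi(\theta a)\psi(\theta a')]\ge\frac2\pi(\theta^3-\theta^4)\ge2\gamma .$$

Since $\langle\xi_i,\xi_l\rangle\le D$, the pair is an edge of $A$ with probability at least $\gamma$. Hence, with probability at least $\gamma/2$, at least $\gamma k^{2-\varepsilon}/2\ge d$ of the pairs are edges.

Given $O$, the vectors $\xi_i$ are independent. The computation in (12), with $O$ fixed and $j=1$, bounds the sum of the squared point probabilities of each by $e^{\theta^2D}/n$. By Cauchy–Schwarz, two of the vectors coincide with total probability at most $2k^2e^{\theta^2D}/n\le\gamma/4$.

Thus, with probability at least $\gamma/4$, the vectors are distinct and span at least $d$ edges. Let $S$ be the set of chosen rows and columns, conditioned on this event.

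Let $I\subseteq E$ have $j\le r$ elements, listed in a fixed order. If $I\subseteq S$, then $\xi_W$ equals this list for some tuple $W$ of distinct indices whose row and column types match those of the list. There are at most $(2k)^j$ tuples. Cauchy–Schwarz and Lemma 5.2 give

$$\sum_{|I|=j}\pi_I^2\le(4/\gamma)^2(2k)^{2j}\big(e^{\kappa D}/n\big)^j=(4/\gamma)^2(\sigma/2)^j .$$

Dividing by $\sigma^j$ and summing over $j$ completes the proof. □

### 5.2 Random submatrices contain no small solution

Let $T\subseteq E$ be $\rho$-random, with rows $T_1$ and columns $T_2$. Our parameters satisfy

$$\rho n\le e^{3\kappa D},\qquad1\le s\kappa\le\tfrac43,\qquad\gamma^2/48\ge12\kappa^2 . \tag{13}$$

For the last inequality, note that $\gamma^2/(48\kappa^2)=3000^2/(16\cdot48\cdot26^2)>17$.

**Proposition 5.4.** *With probability greater than $1-N^{-r}$, the following holds for every integer $k'\le k^2$. Any set of at most $k'$ rows of $T_1$ and at most $k'$ columns of $T_2$ spans at most $4sDk'$ edges.*

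*Proof.* Call a set of $s$ rows *aligned* if the sum of its vectors has squared norm greater than $24sD$. We establish two events and then deduce the bound.

*First event: $T_1$ does not contain $D$ disjoint aligned sets.* If $Y$ is a sum of $s$ independent random signs divided by $\sqrt s$, then $\mathbb Ee^{Y^2/4}\le\sqrt2$. So the sum of $s$ independent uniform rows has squared norm greater than $24sD$ with probability at most $2^{D/2}e^{-6D}$. By (13), the expected number of aligned sets in $T_1$ is at most

$$e^{4D}\,2^{D/2}e^{-6D}\le e^{-D}.$$

Disjoint sets lie in $T_1$ independently, so the first event fails with probability at most $e^{-D^2}$.

*Second event: for every integer $t$ with $D\le t\le k^2$ and every $U_0\subseteq T_1$ of size at most $t$ that contains no aligned set, fewer than $t$ columns of $T_2$ have $s$ or more neighbors in $U_0$.*

Take $s$ rows that are not aligned, and let $v$ be their sum. A common neighbor $\zeta$ satisfies $\langle v,\zeta\rangle\ge s\gamma D$. By Hoeffding's inequality and (13), the fraction of such columns is at most

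$$e^{-s\gamma^2D/48}\le e^{-12\kappa D}.$$

A fixed $U_0$ has at most $k^{2s}\le e^{3\kappa D}$ subsets of size $s$. So the expected number of columns of $T_2$ with $s$ neighbors in $U_0$ is at most $e^{-6\kappa D}$. The probability that there are $t$ such columns is at most $e^{-6\kappa Dt}$.

The expected number of subsets of $T_1$ of size at most $t$ is at most $e^{1+3\kappa Dt}$, and $T_1$ is independent of $T_2$. Thus the second event fails with probability at most

$$\sum_{t\ge D}e^{1-3\kappa Dt}\le6e^{-3\kappa D^2}.$$

The two failure probabilities sum to less than $e^{-\kappa^2D^2}\le N^{-r}$.

Now assume both events, and let $U\subseteq T_1$ and $V\subseteq T_2$ have size at most $k'$. Remove from $U$ a maximal family of disjoint aligned sets. This loses at most $sDk'$ edges and leaves no aligned set. Let $\delta_1\ge\delta_2\ge\cdots$ be the degrees of the columns of $V$ in what remains. We claim that

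$$\delta_{2t}<8sk'/t\qquad\text{for }D\le t\le|V|/2 . \tag{14}$$

Suppose that (14) fails for some $t$. Form $U_0$ by keeping each remaining row with probability $t/(4k')$. Then $|U_0|>t$ with probability at most $1/4$.

Each of the first $2t$ columns has a binomial number of neighbors in $U_0$, with mean at least $2s$. By Chebyshev's inequality, this number is below $s$ with probability at most $2/s\le1/8$. So with probability at least $3/4$, at least $t$ of these columns have $s$ or more neighbors in $U_0$. Some choice of $U_0$ therefore contradicts the second event, and (14) follows.

By (14), $\delta_l\le24sk'/l$ for $l\ge2D$. The number of edges is therefore at most

$$k'\big(sD+2D+24s\ln k^2\big)\le k'\big(sD+2D+48s\kappa^2D\big)\le4sDk'.\qquad\square$$

### 5.3 Proof of Theorem 1.2

Let $\beta=\kappa^2/2000$, $\mu=\beta\kappa^2/2$ and $C=2/\kappa^2$. Then $n\le d^C$ and $n^{\mu\ln n}\le N^{\beta r}$. By Proposition 5.3, inequality (1) has a $0-1$ solution.

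Let $K$ be as in the theorem. The set $K'=\{w\in K\mid w(E)=2k\}$ also has size at most $n^{\mu\ln n}$. It contains the indicator vector of every value of the random set $S$ of Proposition 5.3. All hypotheses of Proposition 4.3 hold for large $D$.

The probabilities in Propositions 4.3 and 5.4 sum to more than one. Hence there is a set $T$ that satisfies the conclusion of Proposition 5.4, together with a point $w^*\in K'$ such that $w^*(E\setminus T)<N^{-\beta r}$.

Give cost $1$ to the vertices in $T$ and cost $d^2$ to the others. Then

$$c^\intercal w^*=2k+(d^2-1)\,w^*(E\setminus T)\le3k .$$

Let $k'=\lfloor d/(8sD)\rfloor$, and consider any $w=(x,y)\in[0,1]^{2n}$ with $c^\intercal w\le k'$. The polytopes $\{x\in[0,1]^{T_1}\mid x(T_1)\le k'\}$ and $\{y\in[0,1]^{T_2}\mid y(T_2)\le k'\}$ are integral. A bilinear function attains its maximum over their product at a pair of vertices. By Proposition 5.4, the terms of (1) inside $T$ contribute at most $4sDk'\le d/2$.

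The remaining terms contribute at most $w(E\setminus T)\,w(E)\le(k')^2/d^2<1$. So $w$ violates (1), and the minimum in the theorem exceeds $k'$. Finally, $D=O(\ln k)$ and $\varepsilon\le1/4$, so

$$\frac{k'}{3k}=\Omega\Big(\frac{k^{1-2\varepsilon}}{\ln k}\Big)\ge k^{1-3\varepsilon+2\varepsilon^2}\ge d^{1/2-\varepsilon}$$

for large $D$. □

## 6 Discussion and Conclusion

For bilinear covering sets with $0-1$ coefficients, the best gap attainable in polynomial size grows with exponent exactly $1/2$ in the right-hand side. A linear program attains this exponent, and semidefinite programs of size $n^{\mu\ln n}$ do not improve it by $\varepsilon$, where $\mu$ depends on $\varepsilon$. By Proposition 2.1, the loss arises only when the bounds and the right-hand side are present together.

The link with flow sets found in [9] has a counterpart here. For binary $x$, the set $B(A,d)$ is the projection of the single-node flow set defined by $0\le z_{ij}\le\min\{x_i,y_j\}$ and $\sum_{ij}a_{ij}z_{ij}\ge d$. Theorem 1.2 therefore applies to relaxations of this flow set as well, even when flows cost nothing.

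The results have limits. The lower bound concerns relaxations that are fixed before the objective is known. It says nothing about cuts separated from families that have no small extended formulation, and it is not an NP-hardness result. The upper bound is proved only for $0-1$ matrices. The exponent is sharp in $d$ but not in $n$, where our constant $1/(4C)$ is very small. Our size bound is quasi-polynomial because a rotation of $\mathbb R^D$ has only $O(\log^2n)$ parameters. We do not know the optimal exponent in $n$, or whether some fixed matrix forces a polynomial gap on all relaxations of size $2^{n^{\delta}}$ for some $\delta>0$.
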